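\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bv}{\boldsymbol{b}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\lo}{\underline{\bv}}
\newcommand{\hi}{\overline{\bv}}
\newcommand{\bag}[1]{\left\| #1 \right\|}

\begin{document}

\title{Budget Imbalance for Auctions:\\ A Proof by Comparing Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the budget imbalance theorem of Caminati, Kerber and Rowat. The theorem concerns auctions with finitely many bidders, at least two, each of whom pays a fee given by one symmetric function of the other bids. The original proof determines the fees by an iteration over multisets of bids. We replace the iteration by a single polynomial identity, from which the fees can be read off. Under the hypotheses of the theorem, we obtain the exact size of the imbalance. It shows that a non-degeneracy condition, present in the original discussion but absent from the printed statement, is necessary and sufficient for the conclusion.
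\end{abstract}

\section{Introduction}

A classical result of auction theory says that the payments in a second-price Vickrey auction cannot be made to sum to zero for all bids by adding fees that ignore the payer's own bid \cite[Theorem~2.2]{milgrom}. Caminati, Kerber and Rowat \cite[Theorem~1]{ckr} proved, and checked in Isabelle/HOL, a version for symmetric fees in which the second price is replaced by a general map $f$. Their theorem constrains $f$, and assumes balance, only on certain finite sets of bid vectors. In this paper we reprove it.

The work lies in finding what each bidder's fee must be. In \cite{ckr}, this is done by starting from a vector of equal bids and changing one more bid at each step, with the fees found so far substituted into the next equation. Chen \cite[Lemma~4]{chen} has recently used a concise induction of the same kind to prove a uniqueness result for allotment rules. In a related result, Mishra and Sharma \cite[Theorem~4]{ms} give a formula for the payments of a symmetric, truthful and balanced single-good mechanism. The older method of Walker \cite{walker} needs no symmetry: it cancels the fees by an alternating sum over a box of bid vectors. However, it requires balance on the whole box, which is not among the hypotheses of \cite{ckr}.

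Our proof needs no induction. We write one bidder's fee as a polynomial, and observe that adding up everybody's fees only multiplies each coefficient by a positive integer. Hence, if the total is constant, so is the fee.

The tools are familiar from other settings. The polynomial is the multilinear extension of cooperative game theory \cite{owen}. Operators that rescale a monomial according to its degree occur in the theory of the Hart--Mas-Colell potential \cite{hm} and in the analysis of Boolean functions \cite{odonnell}, and Walker's alternating sum is the top coefficient of such a polynomial. Our contribution is to use the lower coefficients in place of the iteration. None of the results just cited is assumed below.

\subsection{Structure of the paper}

Section~\ref{sec:problem} sets out the problem, and Section~\ref{sec:idea} shows the idea on four bidders. Section~\ref{sec:lemma} turns it into Lemma~\ref{lem:key}, the only lemma we need. We apply the lemma to the Vickrey auction in Section~\ref{sec:vickrey}, and deduce the main result, Theorem~\ref{thm:main}, in Section~\ref{sec:general}.

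\subsection{Notations}
\label{sec:notation}

\begin{itemize}
\item $I$ is the set of bidders, and $N := |I|$ satisfies $2 \le N < \infty$.
\item A \emph{bid vector} $\bv$ is a function from $I$ to an arbitrary set of bids. The vector in which everybody bids $t$ is $I \times \{t\}$.
\item $\bv - i$ and $\bv - \{i,j\}$ are obtained from $\bv$ by removing the indicated bidders. The multiset of the values of $\bv$ is $\bag{\bv}$.
\item For a finite set $D$, a point $z \in \{0,1\}^D$ and $A \subseteq D$, we put $z_A := \prod_{k \in A} z_k$, with $z_\emptyset = 1$.
\end{itemize}

\section{Statement of the problem}
\label{sec:problem}

Let $P$ be a real-valued function on multisets of bids. At the bid vector $\bv$, bidder $i$ pays the \emph{fee} $P(\bag{\bv - i})$. Thus her fee does not depend on her own bid, and two bidders placing the same bid pay the same fee. The total
\[
S(\bv) := \sum_{i \in I} P(\bag{\bv - i})
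\]
depends only on $\bag{\bv}$, since rearranging the bids rearranges its terms.

Let $f$ be a real-valued function on bid vectors, giving the amount that the fees have to cover. It need not be symmetric. The budget is \emph{balanced} at $\bv$ if
\begin{equation}
\label{eq:balance}
S(\bv) = f(\bv).
\end{equation}
For the Vickrey auction $f = -f_2$, where $f_2(\bv)$ is the second highest bid.

The theorem of \cite{ckr} gives conditions on $f$ under which balance on certain finite sets forces the \emph{imbalance} $f - S$ to take different values at two given vectors. Balance must then fail at one of the two. The conditions are spelled out in Definitions~\ref{def:adequate} and~\ref{def:cex} and in Theorem~\ref{thm:main}.

\section{Proof idea}
\label{sec:idea}

Take four bidders. Bidders $3$ and $4$ bid $t$, while each bidder $k \in \{1,2\}$ has a switch: she bids $\bv(k)$ if $z_k = 1$, and $t$ if $z_k = 0$. The common fee of bidders $3$ and $4$, like any function of two switches, has the form
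\[
c + c_1 z_1 + c_2 z_2 + c_{12} z_1 z_2 .
\]
Bidder $1$ could join them in bidding $t$ without changing her fee, so she pays this expression with $z_1 = 0$, namely $c + c_2 z_2$. Likewise, bidder $2$ pays $c + c_1 z_1$. The four fees add up to
\[
4c + 3c_1 z_1 + 3c_2 z_2 + 2c_{12} z_1 z_2 .
\]
If this total does not depend on the switches, then $c_1 = c_2 = c_{12} = 0$, and everybody pays a quarter of it.

\section{From the idea to the key lemma}
\label{sec:lemma}

We use one elementary fact: for finite $D$, every real function on $\{0,1\}^D$ can be written uniquely as $\sum_{A \subseteq D} c_A z_A$. Indeed, the indicator of a point is a product of one factor $z_k$ or $1 - z_k$ for each $k \in D$. So the $2^{|D|}$ monomials $z_A$ span the space of all functions, and since this space has dimension $2^{|D|}$, they form a basis.

Fix a bid vector $\bv$ and two bidders $i \ne j$, and put $D := I \setminus \{i,j\}$. For $z \in \{0,1\}^D$, define the bid vector $\bv^z$ by
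\[
\bv^z(k) :=
\begin{cases}
\bv(k) & \text{if $k \in D$ and $z_k = 1$,}\\
\bv(j) & \text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lem:key}
If $S(\bv^z) = F$ for all $z \in \{0,1\}^D$, then $P(\bag{\bv - i}) = F/N$.
\end{lemma}

\begin{proof}
Expand the fee of $i$ at $\bv^z$ as $u(z) = \sum_{A \subseteq D} c_A z_A$. Bidder $j$ places the same bid as $i$, so she also pays $u(z)$. A bidder $k \in D$ pays $u(z)$ with $z_k$ set to $0$, because this substitution affects only her own bid and makes it equal to that of $i$. Hence the term $c_A z_A$ is paid by exactly the bidders outside $A$:
\begin{equation}
\label{eq:key}
S(\bv^z) = \sum_{A \subseteq D} (N - |A|)\, c_A z_A .
\end{equation}
Every factor $N - |A|$ is positive. Comparing coefficients with the constant $F$ therefore gives $u = F/N$ identically. At $z = (1,\dots,1)$ we have $\bv^z - i = \bv - i$, and the claim follows.
\qed
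\end{proof}

The following notion will supply the hypothesis of the lemma. We say that $z$ \emph{retains} the multiset of the bids $\bv(k)$ with $k \in D$ and $z_k = 1$.

\begin{definition}
\label{def:adequate}
A set $X$ of bid vectors is \emph{adequate} for $(\bv, f, i, j)$ if
\begin{itemize}
\item for each sub-multiset $m$ of $\bag{\bv - \{i,j\}}$, the set $X$ contains some $\bv^z$ such that $z$ retains $m$;
\item $f(\xv) = f(I \times \{\bv(j)\})$ for all $\xv \in X$.
\end{itemize}
\end{definition}

In the terminology of \cite{ckr}, the vector in the first item is an $m$-completion of $\bv - \{i,j\}$ to $\bv(j)$, extended by letting $i$ and $j$ bid $\bv(j)$. So every set that is adequate there for the quintuple $(\bv - \{i,j\}, \bv(j), f, i, j)$ satisfies Definition~\ref{def:adequate}.

\section{Example application to the second-price auction}
\label{sec:vickrey}

Let $f = -f_2$, and let $\bv$ have highest bid $M$ and second highest bid $s$. For each $i$, choose as $j$ a highest bidder among those other than $i$, and assume balance at all the resulting vectors $\bv^z$.

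In each $\bv^z$, the bid $\bv(j)$ is the highest and is placed at least twice, so $S(\bv^z) = -\bv(j)$. By Lemma~\ref{lem:key}, the winner's fee at $\bv$ is $-s/N$, and every other fee is $-M/N$. The payments at $\bv$ thus add up to
\[
f_2(\bv) + S(\bv) = s - \frac{s + (N-1)M}{N} = -\frac{N-1}{N}\,(M - s).
\]
This is non-zero whenever $M > s$, and it varies with the gap $M - s$. The two vectors used in \cite[Section~5]{ckr} have gaps $2$ and $1$.

\section{Application to the general case}
\label{sec:general}

For a general $f$, the two vectors to be compared are described by \cite[Definition~2]{ckr}, which we recall.

\begin{definition}
\label{def:cex}
Let $\lo$ and $\hi$ be bid vectors. The triple $(\lo, \hi, h)$ is a \emph{counterexample} for $f$ if there is a real-valued function $g$ on bid vectors such that $h \colon I \to \{f, g\}$ and $\{0\} \subsetneq \{\delta_f, \delta_g\}$, where
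\[
\delta_f := f(\hi) - f(\lo), \qquad \delta_g := g(\hi) - g(\lo).
\]
\end{definition}

The requirements that motivate this definition in \cite[Section~6]{ckr} make $h$ take both values, but the printed definition does not say so. Some such condition is needed. For instance, take $f = 0$, $P = 0$, $h$ constantly equal to $f$, and any $\lo$, $\hi$, $g$ with $\delta_g \ne 0$. All the printed hypotheses of the theorem can then be met, yet the budget is balanced everywhere.\footnote{This remark concerns the printed text only; we have not examined the Isabelle sources.} We therefore keep the printed hypotheses, and determine exactly when the conclusion holds.

\begin{theorem}
\label{thm:main}
Let $2 \le N < \infty$, and let $(\lo, \hi, h)$ be a counterexample for $f$, with $g$ as in Definition~\ref{def:cex}. Assume that for each $\bv \in \{\lo, \hi\}$ and each $i \in I$ there are a bidder $j \ne i$ and a set $X$, both of which may depend on $\bv$ and $i$, such that
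\begin{enumerate}
\item $X$ is adequate for $(\bv, f, i, j)$;
\item $f(I \times \{\bv(j)\}) = (h(i))(\bv)$;
\item the balance equation \eqref{eq:balance} holds on $X$.
\end{enumerate}
Let $n$ be the number of bidders $i$ with $h(i) = g$. Then
\begin{equation}
\label{eq:gap}
\bigl(f(\hi) - S(\hi)\bigr) - \bigl(f(\lo) - S(\lo)\bigr) = \frac{n}{N}\,(\delta_f - \delta_g).
\end{equation}
In particular,
\[
f(\lo) - \sum_{i \in I} P(\bag{\lo - i}) \;\ne\; f(\hi) - \sum_{i \in I} P(\bag{\hi - i})
\]
if and only if $h$ takes the value $g$ at least once.
\end{theorem}

\begin{proof}
Fix $\bv \in \{\lo, \hi\}$ and $i \in I$, with their $j$ and $X$. Given $z$, adequacy provides $\xv = \bv^{z'} \in X$ such that $z'$ retains the same multiset as $z$. All the other bids in both vectors equal $\bv(j)$, so $\bag{\xv} = \bag{\bv^z}$, and
\[
S(\bv^z) = S(\xv) = f(\xv) = f(I \times \{\bv(j)\}) = (h(i))(\bv).
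\]
Lemma~\ref{lem:key} gives $P(\bag{\bv - i}) = (h(i))(\bv)/N$. Summing over $i$, we obtain
\[
f(\bv) - S(\bv) = \frac{n}{N}\,\bigl(f(\bv) - g(\bv)\bigr).
\]
Subtracting the case $\bv = \lo$ from the case $\bv = \hi$ yields \eqref{eq:gap}. Since $\delta_f \ne \delta_g$, its right-hand side vanishes exactly when $n = 0$.
\qed
\end{proof}

\section{Conclusions}

We have derived the imbalance theorem of \cite{ckr}, with its non-degeneracy condition made explicit, from the single identity \eqref{eq:key}. The value $F/N$ of the fee and the final summation are as in the original. The simplification comes from the choice of unknowns. In terms of the values of $P$, the balance equations are coupled and are solved in succession. In terms of the coefficients $c_A$, each equation has just one unknown.

The identity also covers the case, set aside in \cite{ckr}, in which the total is not constant on the vectors $\bv^z$. Writing $S(\bv^z) = \sum_{A \subseteq D} s_A z_A$, the same comparison gives
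\[
P(\bag{\bv - i}) = \sum_{A \subseteq D} \frac{s_A}{N - |A|},
\]
a counterpart of the payment formula of \cite{ms}. The proof given here has not been machine-checked, and formalizing it would be a natural next step.

\end{document}
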